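\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Local Rotational Invariance over a Range of Couplings\\ Implies Wigner--Dyson Level Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eigenstate Thermalization Hypothesis (ETH) concerns eigenvectors, the Bohigas--Giannoni--Schmit conjecture concerns eigenvalues, and for a single Hamiltonian neither property implies the other. We prove that they become linked once a coupling is varied. Take any sequence of nondegenerate Hamiltonians $H_0+xA$ or Floquet operators $e^{-ixA}U_0$, with $x$ spread smoothly over a range much larger than the change that shifts a level spacing by its own size. Assume that spacings and matrix elements have well-defined typical scales. Assume also that the second moments of the matrix elements of $A$, taken jointly with the spectrum, are invariant under rotations of nearby eigenvectors. Then, for most $x$, the spacing ratios follow the unitary random-matrix law, or the orthogonal one for real rotations. More generally, a spacing-resolved form of the first subleading ETH correction with coefficient $r$, together with a smoothness condition on distant levels, forces the statistics with Dyson index $\beta=2/r$. No randomness other than $x$ is needed, and no level repulsion or rigidity is assumed. We prove the implication; we do not verify its hypotheses for any particular spin chain.
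\end{abstract}

\maketitle

\section{Introduction}

Quantum chaos is usually recognized in one of two ways. The first is spectral: following Bohigas, Giannoni and Schmit (BGS), one expects level spacings to be distributed as in random matrix theory \cite{BGS,Haake}. The second is the Eigenstate Thermalization Hypothesis (ETH), which prescribes the statistics of the matrix elements $A_{ij}$ of an observable between energy eigenstates \cite{Deutsch,Srednicki,DAlessio}.

A symmetry principle organizes the second description. Foini and Kurchan proposed that the statistics of $A_{ij}$ are unchanged when eigenvectors of nearby energies are rotated into each other \cite{FK1,FK2}. Vallini, Foini and Pappalardi \cite{VFP} derived from this \emph{local rotational invariance} both the full ETH and its subleading corrections, in which two factorized terms are glued at equal energies; see Refs.~\cite{IV,ADT} for later developments. The lowest-order correction is the classical relation
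\begin{equation}\label{glue}
\overline{A_{ii}^2}-\overline{A_{ii}}^{\,2}\simeq r\;\overline{|A_{ij}|^2}\,\Big|_{E_i-E_j\to0}\ ,
\end{equation}
with $r=1$ for unitary rotations and $r=2$ for orthogonal ones. We call it the \emph{gluing relation}. Ref.~\cite{VFP} suggests that such corrections could separate chaotic from integrable systems. This raises a question: must a system that obeys them have random-matrix level statistics?

For one Hamiltonian the answer is no. Mag\'an and Wu \cite{MW} formulated an ``ETH version'' of the BGS conjecture and refuted it by keeping the eigenvectors of a chaotic system and giving it a Poisson spectrum. There are nevertheless old arguments for a link when a parameter varies. Pechukas and Yukawa treated the moving levels as a gas and postulated its equilibrium \cite{Pechukas,Yukawa,Haake}. Wilkinson modelled their motion by Dyson's Brownian motion, using the statistics of matrix elements \cite{Dyson,Wilkinson}. These arguments are heuristic, and rigorous uses of Dyson's motion work with a random matrix perturbation \cite{EY}. To our knowledge, no theorem has derived level statistics from an ETH-type hypothesis on a single fixed observable. We prove such a theorem here.

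\subsection*{Motivation and main results}

\paragraph{The observable as a perturbation.}
In the family $H_0+xA$, the diagonal elements of $A$ are the level velocities, and its off-diagonal elements determine the level accelerations. Equation~\eqref{glue} therefore fixes the balance between the two. If that balance persists over a range of $x$, only one kind of spectrum is compatible with it.

\paragraph{Main results.}
The first two results assume that spacings and matrix elements have typical scales $\delta$ and $\sigma$, and that $x$ is spread over a range much larger than $\delta/\sigma$. With the usual many-body estimates $\delta\sim e^{-S}$ and $\sigma\sim e^{-S/2}$, this range can be exponentially small in the entropy $S$.
\begin{enumerate}
\item Local rotational invariance of the second moments, jointly with the spectrum, implies Wigner--Dyson spacing ratios for most individual values of $x$ (Corollary~\ref{cor}).
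\item The coefficient in Eq.~\eqref{glue} determines the Dyson index. If the relation holds at each configuration of nearby spacings, and adjacent states couple equally to distant levels, then the local statistics are those of the $\beta$-ensemble with $\beta=2/r$, up to the local mean spacing (Theorem~\ref{main}).
\item The spacing law of the $\beta$-ensemble is characterized, up to dilations and mixtures, by shift invariance and a one-sided stationarity inequality (Theorem~\ref{char}).
\end{enumerate}
Known characterizations of this law use free-energy minimization \cite{EHL}, the Dobrushin--Lanford--Ruelle equations \cite{Assiotis} or loop equations \cite{BH,Loop}. ETH supplies none of these directly. The third result needs no moment or energy bound, which is why it applies to arbitrary Hamiltonians.

\paragraph{The simplest example: two close levels.}
The following heuristic shows where $\beta=2/r$ comes from. If two levels at distance $g$ are isolated from the others, perturbation theory gives
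\[
\partial_x^2 f(g)=(A_{22}-A_{11})^2f''(g)+4|A_{12}|^2\,f'(g)/g\ .
\]
For bounded $f$, the left side averages to almost zero over a long range of $x$. Inserting Eq.~\eqref{glue}, the spacing density $P$ should obey $\int(2rf''+4f'/g)P\,dg=0$, which is solved by $P\propto g^{2/r}$.

\paragraph{Strategy of the paper.}
For many levels this computation meets singular, long-range forces that cannot be bounded in advance. We avoid bounding them by using only functions that increase with every spacing and ignore very small spacings. For these functions all uncontrolled terms have the same sign, and dropping them leaves an inequality. An optimal coupling with the circular $\beta$-ensemble then shows that the inequality determines the law.

\subsection*{Paper's structure}
Section~\ref{setting} gives the setting and the hypotheses. Section~\ref{results} states the main theorem and applies it to local rotational invariance. Section~\ref{reduction} reduces the theorem to two statements, which are proved in Apps.~\ref{appA}--\ref{appC}. Section~\ref{floquet} treats Floquet examples, and Sec.~\ref{concl} concludes.

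\section{Parametric Families and Local Averages}\label{setting}

We consider a sequence of systems of dimension $D\to\infty$, of either form
\begin{equation}\label{family}
H(x)=H_0+\sum_{\alpha=1}^m x_\alpha A^\alpha\ ,\qquad U(x)=e^{-i\sum_\alpha x_\alpha A^\alpha}\,U_0\ .
\end{equation}
The $A^\alpha$ are deterministic Hermitian matrices, assumed to commute in the Floquet case. The main case is $m=1$, but $m$ may depend on $D$. The Hermitian matrix $H_0$, or the unitary $U_0$, is either deterministic or random and independent of $x$. We assume that the spectrum is almost surely simple.

The couplings have a probability density $p$ in the Schwartz class, whose \emph{width} $w$ is defined by
\begin{equation}
w^{-2}=\int\big|m^{-1}\Delta p(x)\big|\,dx\ .
\end{equation}
For independent Gaussian couplings of equal variance, $w$ is at least their standard deviation.

Levels $E_j$ are labelled increasingly. For Hamiltonians, $\cI$ is a deterministic interval of labels whose length and whose distance from $1$ and $D$ diverge, however slowly. For Floquet operators, the eigenvalues are $e^{-iE_j}$ with $E_{j+D}=E_j+2\pi$, we take $\cI=\{1,\dots,D\}$, and sums over levels run modulo $D$. An overline denotes the average over a uniformly chosen reference level $i\in\cI$, over $x$, and over $H_0$ or $U_0$ if these are random.

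\subsection{Local quantities and hypotheses}

Fix deterministic units $\delta,\sigma>0$ depending on $D$, with $\delta=2\pi/D$ in the Floquet case. Seen from level $i$, the positions, gaps and matrix elements are
\[
y_k=\frac{E_{i+k}-E_i}{\delta}\ ,\qquad g_k=y_k-y_{k-1}\ ,\qquad a^\alpha_{kl}=\frac{\langle E_{i+k}|A^\alpha|E_{i+l}\rangle}{\sigma}\ .
\]
Put $G(s)=1/s$ for Hamiltonians and $G(s)=(\pi/D)\cot(\pi s/D)$ for Floquet operators. We need three quadratic quantities:
\begin{subequations}\label{KVY}
\begin{gather}
K_{kl}=\frac1m\sum_\alpha|a^\alpha_{kl}|^2\ ,\qquad V_{kl}=\frac1m\sum_\alpha(a^\alpha_{kk}-a^\alpha_{ll})^2\ ,\\
Y_{k,R}=\sum_{j\notin[k-R,\,k+R-1]}(K_{kj}-K_{k-1,j})\;G\Big(\frac{y_{k-1}+y_k}{2}-y_j\Big)\ ,\qquad R\ge1\ .
\end{gather}
\end{subequations}
The last one compares the second-order shifts that distant levels induce on two adjacent states. A \emph{test function} is a bounded continuous function of finitely many gaps in $(0,\infty)$. In the following hypotheses, $k$, $l$ and the test function are fixed as $D\to\infty$.

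\begin{itemize}
\item[(H0)] \emph{Typical scales.} The variables $g_1$ and $K_{01}$ are tight in $(0,\infty)$. For $k\ne l$, the variables $K_{kl}$ and $V_{kl}$ are uniformly integrable.
\item[(H1)] \emph{Gluing relation.} There is a constant $r\in(0,\infty)$ such that, for all $k\ne l$ and all test functions $f$,
\begin{equation}\label{H1}
\overline{(K_{kl}-K_{01})f}\to0\ ,\qquad \overline{(V_{kl}-2rK_{01})f}\to0\ .
\end{equation}
\item[(H2)] \emph{Distant levels.} For every $k$ and every test function $f$ that vanishes for $g_k$ near $0$,
\begin{equation}
\lim_{R\to\infty}\limsup_{D\to\infty}\big|\overline{Y_{k,R}\,f}\big|=0\ .
\end{equation}
\item[(H3)] \emph{Range of the coupling.} $w\sigma/\delta\to\infty$.
\end{itemize}

Hypothesis (H1) is Eq.~\eqref{glue}, written for differences of diagonal elements so that the thermal mean drops out. The factor $f$ requires it to hold whatever the nearby spacings are. If the sums over $\alpha$ are self-averaging, so that $\overline{|K_{kl}-K_{01}|}$ and $\overline{|V_{kl}-2rK_{01}|}$ tend to zero, then (H1) follows without reference to the spacings.

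Hypothesis (H2) expresses the smoothness of the off-diagonal variance. It holds, for example, if $K_{kj}$ and $K_{k-1,j}$ have the same mean given the spectrum. None of (H0)--(H2) presupposes level repulsion, as Sec.~\ref{floquet} illustrates.

\subsection{Key concepts of $\beta$-ensembles}

\paragraph{The reference law.}
The circular $\beta$-ensemble of $N$ points with mean spacing $\ell$ has gaps $g_1,\dots,g_N>0$ of sum $N\ell$. With $y_k=g_1+\dots+g_k$ and $y_0=0$, their density is
\begin{equation}\label{cbe}
q\propto\prod_{0\le j<k\le N-1}\sin^\beta\frac{\pi(y_k-y_j)}{N\ell}\ .
\end{equation}
For $\ell=1$, the periodically extended gap sequence converges as $N\to\infty$ to an ergodic shift-invariant law $\mu_\beta$ on $(0,\infty)^\Z$ with mean gap $1$. The appendices include a proof of this fact. The law $\mu_\beta$ describes the gaps of the $\mathrm{Sine}_\beta$ process \cite{KS,VV,Nakano}, and for $\beta=1,2$ it is the Wigner--Dyson law of the orthogonal and unitary class \cite{Mehta}. We write $\mu_\beta^\ell$ for its dilation by $\ell$, and $\tau$ for the shift.

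\paragraph{The gap generator.}
For $n\ge2$, Dyson's motion of $n+1$ points acts on their $n$ gaps through
\begin{equation}\label{gen}
\cL_n=\frac1\beta\sum_{k,l=1}^nQ_{kl}\,\partial_k\partial_l+\sum_{k=1}^nb_k\,\partial_k\ ,\qquad
b_k=\frac2{g_k}-\sum_{\substack{0\le j\le n\\ j\ne k-1,k}}\frac{g_k}{(y_j-y_k)(y_j-y_{k-1})}\ .
\end{equation}
Here $Q_{kk}=2$, $Q_{k,k\pm1}=-1$, and the other entries vanish. Equivalently, $b_k=u_k-u_{k-1}$ with $u_k=\sum_{j\neq k}(y_k-y_j)^{-1}$. Every term of the sum over $j$ in Eq.~\eqref{gen} is positive, so each additional level compresses the gap.

\paragraph{Admissible functions.}
We call a smooth $f:\R^n\to\R$ \emph{admissible} if it is bounded together with its first two derivatives, if $\partial_kf\ge0$ for all $k$, and if there is $\eta>0$ such that $\partial_kf=0$ whenever $g_k<\eta$. For such $f$, the function $\cL_nf$ is continuous and bounded above on $(0,\infty)^n$.

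\section{Level Statistics from Matrix Elements}\label{results}

\begin{theorem}\label{main}
Assume (H0)--(H3) for a family \eqref{family}, and set $\beta=2/r$.
\begin{enumerate}
\item[(a)] Every limit law of the gap sequence $(g_k)_{k\in\Z}$ is a mixture of the laws $\mu_\beta^\ell$, $0<\ell<\infty$.
\item[(b)] Let $\phi$ be a test function that is invariant under a common rescaling of the gaps. Then
\begin{equation}\label{conv}
\frac1{|\cI|}\sum_{i\in\cI}\phi\Big(\frac{E_{i+1}-E_i}{\delta},\dots,\frac{E_{i+n}-E_{i+n-1}}{\delta}\Big)\longrightarrow\int\phi\,d\mu_\beta
\end{equation}
in probability with respect to $x$, and to $H_0$ or $U_0$ if random.
\item[(c)] Suppose also that $\delta$ is the local mean spacing, in the sense that $y_M/M\to1$ in probability when $D\to\infty$ and then $M\to\infty$. Then Eq.~\eqref{conv} holds for every test function.
\end{enumerate}
\end{theorem}

There is no average over $x$ in Eq.~\eqref{conv}. It describes the spectrum of one Hamiltonian, for all couplings outside a set of vanishing probability. Part (b) covers the gap ratio of Ref.~\cite{OH} and the joint law of any number of consecutive ratios.

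\subsection{Local rotational invariance}

We use only the part of the principle of Refs.~\cite{FK2,VFP} that involves two eigenvectors at a time and quadratic quantities. Fix $k\ne l$ and $u\in\mathrm U(2)$. For a quantity $\Phi$ from Eqs.~\eqref{KVY}, with any fixed indices, let $\Phi^u$ be its value after $|E_{i+k}\rangle$ and $|E_{i+l}\rangle$ are rotated by $u$ at fixed energies.

We call the family \emph{locally rotationally invariant in the unitary class} if
\begin{equation}\label{LRI}
\overline{(\Phi^u-\Phi)f}\to0
\end{equation}
for all such $k,l,u,\Phi$ and all test functions $f$. When $\Phi=Y_{j,R}$, we require this only for $f$ vanishing near $g_j=0$. The \emph{orthogonal class} is defined in the same way, with real matrix elements and $u\in\mathrm O(2)$. The rotations in Ref.~\cite{VFP} are drawn independently of the spacings, so the factor $f$ is implicit there.

\begin{corollary}\label{cor}
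A family that satisfies (H0) and (H3) and is locally rotationally invariant obeys the conclusions of Theorem~\ref{main}, with $\beta=2$ in the unitary class and $\beta=1$ in the orthogonal class.
\end{corollary}

\begin{proof}
Successive exchanges of two eigenvectors carry any $K_{kl}$, $k\neq l$, to $K_{01}$. This gives the first half of (H1). Exchanging $k-1$ and $k$ reverses the sign of $Y_{k,R}$, which gives (H2).

Next, as in Ref.~\cite{FK2}, pass to the vectors $(|E_{i+k}\rangle\pm\zeta|E_{i+l}\rangle)/\sqrt2$ with $|\zeta|=1$. This replaces $a^\alpha_{kk}-a^\alpha_{ll}$ by $2\,\mathrm{Re}(\zeta a^\alpha_{kl})$. In the orthogonal class, $\zeta=1$ gives $\overline{(V_{kl}-4K_{kl})f}\to0$, so $r=2$. In the unitary class, adding the relations for a real and an imaginary $\zeta$ gives $\overline{(2V_{kl}-4K_{kl})f}\to0$, so $r=1$.
\end{proof}

\section{One-Sided Stationarity}\label{reduction}

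Theorem~\ref{main} rests on two statements. The first, proved in App.~\ref{appA}, contains all the quantum mechanics.

\begin{proposition}\label{ward}
Assume (H0)--(H3) and set $\beta=2/r$. Every subsequence has a further subsequence along which the gap sequence converges in law to a shift-invariant measure $\nu$ on $(0,\infty)^\Z$. Moreover, there is a shift-invariant function $\kappa\in L^1(\nu)$, positive $\nu$-almost everywhere, such that $\int\kappa\,\cL_nf\,d\nu\ge0$ for all $n\ge2$ and all admissible $f$.
\end{proposition}

The weight $\kappa$ is the zero-frequency ETH function in the units $\sigma^2$. It need not be constant, so that function may vary with the energy and the coupling. The second statement, proved in App.~\ref{appC}, is purely probabilistic.

\begin{theorem}\label{char}
Let $\beta>0$, and let $\nu$ be a shift-invariant probability measure on $(0,\infty)^\Z$. Suppose that
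\begin{equation}\label{sub}
\int\cL_nf\,d\nu\ge0\qquad\text{for all $n\ge2$ and all admissible $f$.}
\end{equation}
Then almost every ergodic component of $\nu$ equals $\mu_\beta^\ell$ for some $\ell\in(0,\infty)$.
\end{theorem}

The proof uses three earlier ideas. The monotonicity of the gap drift is due to Tsai \cite{Tsai}; see also Ref.~\cite{AL}. The classification of invariant measures through ordered couplings is Liggett's method for the exclusion process \cite{Liggett}. Optimal transport in gap variables appears in Refs.~\cite{EHL,Assiotis}. Here there is no stochastic dynamics to couple, so we obtain the ordering by inserting a Kantorovich potential into Eq.~\eqref{sub}.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\nu$ and $\kappa$ from Proposition~\ref{ward}, and apply Theorem~\ref{char} to the normalization of $\kappa\nu$. Since $\kappa$ is positive and shift invariant, it changes only the weights of the ergodic components. This proves (a).

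For (b), put $c=\int\phi\,d\mu_\beta$. For every $M$, the mean absolute difference between the two sides of Eq.~\eqref{conv} is at most
\[
\overline{\Big|\frac1M\sum_{j=1}^M\phi\circ\tau^j-c\Big|}+\frac{2M\|\phi\|_\infty}{|\cI|}\ .
\]
Along a convergent subsequence, this tends to the $\nu$-mean of the quantity under the bar. That mean vanishes as $M\to\infty$ by the ergodic theorem, because $\int\phi\,d\mu_\beta^\ell=c$ for all $\ell$. The subsequence was arbitrary, so (b) follows.

In (c), the extra assumption forces $\ell=1$, since $y_M/M\to\ell$ under $\mu_\beta^\ell$. The same argument then applies to every $\phi$.
\end{proof}

\section{Examples in Floquet Models}\label{floquet}

In the first three examples, $m=1$, $A$ is traceless, $A^2=1$ and $\sigma^2=1/D$.

\paragraph{The hypotheses can hold together.}
If $U_0$ is Haar distributed, so is $U(x)$ for each $x$. Its eigenvectors are Haar distributed and independent of its eigenvalues. Hence Eq.~\eqref{LRI} is exact and (H0) holds, while (H3) reads $w\gg D^{-1/2}$.

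\paragraph{The coupling must vary.}
Let $U_0$ have Haar eigenvectors and, independently, Poisson or equally spaced eigenphases. At the single coupling $x=0$, hypotheses (H0)--(H2) hold with $r=1$ and the conclusion fails. This is the construction of Ref.~\cite{MW}.

\paragraph{Window averages are not enough.}
Let $U_0=U_1\oplus U_2$ with independent Haar blocks of size $D/2$, and let $A=A_1\oplus A_1$. The diagonal variance is asymptotically $2/D$. Half of the pairs in a wide window lie in different blocks, so the window average of $|A_{ij}|^2$ is asymptotically $1/D$. Equation~\eqref{glue} then holds on average with $r=2$, although levels of different blocks do not repel. Thus (H1) cannot be replaced by its window average.

\paragraph{The driven spin chain.}
In the chain studied numerically in Ref.~\cite{VFP}, shifting the longitudinal field by $x$ changes the Floquet operator $U_F$ into $e^{-ixA/2}U_Fe^{-ixA/2}$, with $A=\sum_{j=1}^LZ_j$. This is conjugate to $e^{-ixA}U_F$ by a unitary that commutes with $A$. The perturbation is therefore $L$ times the observable for which Eq.~\eqref{glue} was tested there. The reported scaling corresponds to $\sigma^2\sim L/D$, so (H3) asks for a range of fields much larger than $(LD)^{-1/2}$. If (H0)--(H2) hold in a nondegenerate symmetry sector over such a range, Theorem~\ref{main} gives the BGS conjecture in that sector for most of these fields. The published data are window averages and do not by themselves establish (H1) or (H2).

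\section{Conclusions and Perspectives}\label{concl}

Local rotational invariance was introduced to describe matrix elements. We have shown that, under the scale assumption (H0), it also determines the local level statistics when it holds for an observable over a sufficient range of that observable's own coupling. Only its second-order content is used, and the Dyson index is read from the coefficient of the first subleading correction.

\subsection*{Applications of our results}
\begin{itemize}
\item \emph{A diagnostic of chaos.} In the form (H1)--(H2), the test proposed in Ref.~\cite{VFP} has no false positives. A family that satisfies (H0) and (H3) and has Poisson ratios must violate (H1) or (H2), for every finite $r>0$.
\item \emph{The ETH version of the BGS conjecture.} In a family that satisfies (H0)--(H3), systems with non-random-matrix ratios, such as those of Ref.~\cite{MW}, occupy a set of couplings of vanishing probability.
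\end{itemize}

\subsection*{New directions}
The main open problem is to establish (H0)--(H2) for an interacting local model. Our argument also gives no rate of convergence and does not cover $r=\infty$, where Poisson statistics are expected. Finally, it would be interesting to know whether the higher-order corrections of Ref.~\cite{VFP} determine the correlations between spectra at different couplings.

\appendix

\section{Derivation of the one-sided inequality}\label{appA}

We prove Proposition~\ref{ward}.

\subsection{The local limit}
Shifting $i$ by one changes its law by at most $1/|\cI|$ in total variation. By (H0), the array $(g_k,K_{kl},V_{kl})_{k\ne l}$ is therefore tight, and its limit laws are shift invariant, with all $g_k>0$ and $K_{01}>0$. Fix a convergent subsequence and let $\nu$ be the limit law of $g$. In the limit, put $\kappa(g)=\E[K_{01}\,|\,g]$, which is positive and integrable. Uniform integrability and (H1) give
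\begin{equation}\label{cond}
\E[K_{kl}\,|\,g]=\kappa\ ,\qquad \E[V_{kl}\,|\,g]=2r\kappa\qquad(k\ne l)\ .
\end{equation}
In particular, $\kappa\circ\tau=\E[K_{12}\,|\,g]=\kappa$.

\subsection{The second derivative in the coupling}
Let $f$ be admissible with threshold $\eta$, and put $F(x)=f(g_1,\dots,g_n)$. Where the spectrum is simple, perturbation theory gives, for both families \eqref{family},
\[
\partial_{x_\alpha}E_{i+k}=\sigma a^\alpha_{kk}\ ,\qquad
\partial_{x_\alpha}^2E_{i+k}=\frac{2\sigma^2}{\delta}\sum_{j\ne k}|a^\alpha_{kj}|^2\,G(y_k-y_j)\ .
\]
The chain rule and polarization yield
\begin{equation}\label{chain}
\frac{\delta^2}{m\sigma^2}\,\Delta F=\sum_{k,l=1}^nC_{kl}\,\partial_k\partial_lf+2\sum_{k=1}^nB_k\,\partial_kf\ ,
\end{equation}
where $V_{kk}=0$ and
\begin{align}
C_{kl}&=\tfrac12\big(V_{k,l-1}+V_{k-1,l}-V_{kl}-V_{k-1,l-1}\big)\ ,\\
B_k&=\sum_{j\ne k}K_{kj}\,G(y_k-y_j)+\sum_{j\ne k-1}K_{k-1,j}\,G(y_j-y_{k-1})\ .\label{Bk}
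\end{align}
Each factor $G$ in Eq.~\eqref{Bk} is at most $1/g_k$, hence at most $1/\eta$ wherever $\partial_kf\ne0$. In particular, $\partial_{x_\alpha}^2F$ is bounded above for each $D$.

We next integrate by parts across level crossings. Along a coordinate line in $x$, the eigenvalues of an analytic Hermitian or unitary family can be arranged into analytic branches \cite{Kato}. On almost every such line the branches are distinct, so their crossings are isolated. In the Floquet case we label the levels continuously along the line, which does not affect the average over $i$.

Consider a crossing point. If $g_k=0$ there, then $\partial_kf=0$. If $g_k>0$, then nearby $E_{i+k}$ is the minimum of the branches passing through it, and $E_{i+k-1}$ is the maximum of its own branches. The derivative of $g_k$ can therefore only jump downwards. Since $\partial_kf\ge0$, the same holds for $F$.

Thus the distributional second derivative of $F$ along the line is at most the pointwise one, and $\int p\,\partial_{x_\alpha}^2F\,dx\ge\int F\,\partial_{x_\alpha}^2p\,dx$. Summing over $\alpha$ and averaging gives
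\begin{equation}\label{ibp}
\sum_{k,l}\overline{C_{kl}\,\partial_k\partial_lf}+2\sum_k\overline{B_k\,\partial_kf}\ \ge\ -\|f\|_\infty\Big(\frac{\delta}{\sigma w}\Big)^2\ .
\end{equation}
The right side tends to zero by (H3).

\subsection{Passing to the limit}
By Eq.~\eqref{cond}, $\E[C_{kl}\,|\,g]=r\kappa Q_{kl}$. The first sum in Eq.~\eqref{ibp} therefore converges to $r\int\kappa\sum_{k,l}Q_{kl}\partial_k\partial_lf\,d\nu$.

Fix $R\ge n$, and let $B_k^R$ be the part of $B_k$ with $j\in[k-R,k+R-1]$. For every other $j$, the function $s\mapsto G(s-y_j)$ decreases on $[y_{k-1},y_k]$. Comparing both endpoints with the midpoint, and using that $G$ is odd, we find
\begin{equation}
B_k\le B_k^R+Y_{k,R}\ .
\end{equation}

The product $B_k^R\partial_kf$ is a finite sum. Each term is a variable $K$ times a function of the gaps that is uniformly bounded above and converges locally uniformly to the same expression with $G(s)=1/s$. The positive parts are uniformly integrable, so Fatou's lemma and Eq.~\eqref{cond} give
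\[
\limsup_{D\to\infty}\overline{B_k^R\,\partial_kf}\le\int\kappa\,b_k^R\,\partial_kf\,d\nu\ .
\]
Here $b_k^R$ is the drift of Eq.~\eqref{gen} with $j$ ranging over $[k-R,k+R-1]$. This interval contains $[0,n]$, so $b_k^R\le b_k$.

Finally, $\partial_kf$ is an allowed test function in (H2). Letting $D\to\infty$ and then $R\to\infty$ in Eq.~\eqref{ibp}, with $r=2/\beta$, we obtain $2\int\kappa\,\cL_nf\,d\nu\ge0$. \qed

\section{Estimates for the circular ensemble}\label{appB}

We use two standard facts \cite{BL}. Marginals of log-concave densities are log-concave. A probability density $e^{-\Psi}$ on a convex domain, with $\nabla^2\Psi>0$, satisfies the Brascamp--Lieb inequality $\mathrm{Var}\,\Phi\le\E[\nabla\Phi\cdot(\nabla^2\Psi)^{-1}\nabla\Phi]$.

\begin{lemma}\label{circ}
Let $N=n+1\ge3$, and regard $q$ in Eq.~\eqref{cbe} as the density of $(g_1,\dots,g_n)$ on $\R^n$.
\begin{enumerate}
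\item[(i)] $\E g_k=\ell$, $\ \E g_k^2\le2\ell^2$ and $\E g_k^{-1}\le(1+1/\beta)/\ell$.
\item[(ii)] Every limit law of the gap sequence as $N\to\infty$ is an ergodic shift-invariant measure on $(0,\infty)^\Z$ with mean gap $\ell$.
\item[(iii)] We have $q\in W^{1,1}(\R^n)$ and $\beta^{-1}Q\nabla q=(b-e)q$, where $e_k\ge0$ and
\[
\sum_{k=1}^n\E e_k\le\Lambda_n:=2(1+1/\beta)(1+\log n)/\ell\ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density is continuous and vanishes on the boundary of the simplex. It satisfies $q\le C_N\prod_{k=1}^Ng_k^\beta$ and $|\nabla q|\le C_Nq\sum_{k=1}^N1/g_k$. Hence $q\in W^{1,1}$.

Write $q=e^{-W}\prod_{k=1}^Ng_k^\beta$. Both $-\log\sin t$ and $-\log(\sin t/t)$ are convex on $(0,\pi)$, so $W$ is convex. It is also invariant under cyclic shifts of the $N$ gaps, so it is minimal at $\ell\mathbf1=(\ell,\dots,\ell)$.

(i) The mean follows from cyclic symmetry. The survival function $S$ of $g_k$ is log-concave with $S(0)=1$, so $S(s+t)\le S(s)S(t)$. Integrating over $s,t>0$ gives the second-moment bound. Integrating the divergence of $(g-\ell\mathbf1)q$ over the $n$-dimensional simplex gives
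\[
n+\beta N\big(1-\ell\,\E g_1^{-1}\big)=\E\big[(g-\ell\mathbf1)\cdot\nabla W\big]\ge0\ ,
\]
which implies the last bound.

(ii) Part (i) gives tightness in $(0,\infty)^\Z$ and convergence of the mean. The Hessian of $-\log q$ dominates $\beta\,\mathrm{diag}(g_k^{-2})$ on the simplex, so
\[
\mathrm{Var}\,\Phi\le\beta^{-1}\,\E\sum_{k=1}^Ng_k^2(\partial_k\Phi)^2\ .
\]
Take $\Phi=M^{-1}\sum_{j=1}^M\phi\circ\tau^j$, with $\phi$ a Lipschitz test function. Then $\mathrm{Var}\,\Phi\le C/M$ for all large $N$, with $C$ independent of $M$ and $N$. The bound passes to the limit and implies ergodicity.

(iii) Viewed as a function of $y_0,\dots,y_n$, the density satisfies $(Q\nabla q)_k=(\partial_{y_k}-\partial_{y_{k-1}})q$. This gives the stated identity, with
\[
e_k=\sum_{j=0}^n\big[\chi(y_k-y_j)-\chi(y_{k-1}-y_j)\big]\ ,\qquad
\chi(s)=\frac1s-\frac{\pi}{N\ell}\cot\frac{\pi s}{N\ell}\ ,\quad\chi(0)=0\ .
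\]
Since $\chi$ increases on $(-N\ell,N\ell)$, we have $e_k\ge0$. Since $\int\nabla q=0$,
\[
\sum_k\E e_k=\sum_k\E b_k=\E(u_n-u_0)=2\sum_{j=1}^n\E\frac1{y_j}\ .
\]
The inequality $1/y_j\le j^{-2}\sum_{k\le j}1/g_k$ and part (i) finish the proof.
\end{proof}

For now, let $\mu_\beta$ be the limit for $\ell=1$ along one fixed subsequence of $N$. The end of App.~\ref{appC} shows that the choice does not matter.

\section{Comparison with the circular ensemble}\label{appC}

For two gap configurations $g,g'$ and for $k<l$, put
\[
v=g-g'\ ,\qquad S_{kl}=\sum_{j=k}^l(g_j+g_j')\ ,\qquad \Theta_{kl}(g,g')=\frac{\max(-v_kv_l,0)}{S_{kl}^3}\ .
\]
All the $\Theta_{kl}$ vanish exactly when $g\ge g'$ in every coordinate or $g\le g'$ in every coordinate.

\subsection{Monotonicity of the drift}

\begin{lemma}\label{mono}
Let $g,g'\in(0,\infty)^n$. Let $s\in[0,1]^n$ satisfy $s_k=1$ when $v_k>0$ and $s_k=0$ when $v_k<0$. Then
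\[
s\cdot\big(b(g)-b(g')\big)\le-\sum_{k<l}\Theta_{kl}(g,g')\ .
\]
\end{lemma}

\begin{proof}
For $h<j$, put $d_{hj}=y_j-y_h$ and $c_{hj}=1/(d_{hj}d'_{hj})$. Then $1/d_{hj}-1/d'_{hj}=-c_{hj}\sum_{h<l\le j}v_l$. It follows that $u_k(g)-u_k(g')=\sum_lZ_{kl}v_l$, where
\[
Z_{kl}=\sum_{j\ge l}c_{kj}\quad(k<l)\ ,\qquad Z_{kl}=-\sum_{h<l}c_{hk}\quad(k\ge l)\ .
\]
Hence $b(g)-b(g')=Mv$, with $M_{kl}=Z_{kl}-Z_{k-1,l}$.

The coefficient $c_{hj}$ decreases when the interval $[h,j]$ grows, so $M_{kl}\ge0$ for $k\ne l$. The column sums are $\sum_kM_{kl}=Z_{nl}-Z_{0l}\le0$. For $k<l$, keeping only the term $j=l$ gives
\begin{equation}\label{Mlow}
M_{kl}\ge c_{kl}-c_{k-1,l}=\frac{g_kd'_{kl}+g_k'd_{kl}+g_kg_k'}{d_{kl}\,d'_{kl}\,d_{k-1,l}\,d'_{k-1,l}}\ge\frac{\max(g_k,g'_k)}{S_{kl}^3}\ge\frac{|v_k|}{S_{kl}^3}\ .
\end{equation}

If $v_l>0$, then $s_l=1$ and $\sum_ks_kM_{kl}\le-\sum_{k\ne l}(1-s_k)M_{kl}$. If $v_l<0$, then $s_l=0$ and $\sum_ks_kM_{kl}=\sum_{k\neq l}s_kM_{kl}$. In both cases,
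\[
v_l\sum_ks_kM_{kl}\le-|v_l|\sum_{k:\,v_kv_l<0}M_{kl}\ .
\]
Sum over $l$, keep the terms with $k<l$, and use Eq.~\eqref{Mlow}.
\end{proof}

\subsection{An almost ordered coupling}

\begin{lemma}\label{couple}
Let $n\ge2$, and let $g$ be a random vector in $(0,\infty)^n$ with $\E\,\cL_nf(g)\ge0$ for every admissible $f$. For every $\ell>0$, there is a coupling of $g$ with a vector $g'$ of density $q$ such that $\sum_{k<l}\E\,\Theta_{kl}(g,g')\le\Lambda_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} Fix $\eta>0$ and $0<\epsilon<\eta/8$. Let $z$ be independent of $g$, with a smooth density supported in $[\epsilon,2\epsilon]^n$. Put
\[
X=g+z\ ,\qquad X'=g'+\eta\mathbf1\ ,
\]
and call their densities $\rho$ and $\rho'$. Both belong to $W^{1,1}$, and $b$ is bounded on their supports. For Lipschitz $f$, define
\[
\cE_\rho(f)=\int\nabla f\cdot\big(b\rho-\beta^{-1}Q\nabla\rho\big)\ ,
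\]
and define $\cE_{\rho'}$ likewise. For admissible $f$, we have $\cE_\rho(f)=\E\,\cL_nf(X)$.

Let $\mathcal F$ be the set of Lipschitz functions such that, almost everywhere, $0\le\partial_kf\le1$ and $\partial_kf=0$ where the $k$-th coordinate is below $\eta$. We claim that, for all $f\in\mathcal F$,
\begin{equation}\label{two}
\cE_\rho(f)\ge-32n(n+1)\epsilon/\eta^2\ ,\qquad \cE_{\rho'}(f)\le\Lambda_n+\omega(\eta)\ ,
\end{equation}
where $\omega$ does not depend on $f$ and $\omega(\eta)\to0$ as $\eta\to0$.

For the first bound, note that $f$ is bounded below. Truncate it from above and mollify it with a compactly supported kernel. This produces admissible functions with threshold $\eta/2$ and partial derivatives in $[0,1]$, whose gradients converge to $\nabla f$ almost everywhere. It therefore suffices to treat such functions. For each $z$, the translate $f(\cdot+z)$ is admissible with threshold $\eta/4$, so
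\[
\E\Big[\beta^{-1}\sum_{k,l}Q_{kl}\,\partial_k\partial_lf(X)+b(g)\cdot\nabla f(X)\Big]\ge0\ .
\]
By Eq.~\eqref{gen}, $b_k$ increases with every gap other than $g_k$, and $|\partial_kb_k|\le(n+1)/g_k^2$. Thus $b_k(g)\le b_k(X)+2\epsilon(n+1)/g_k^2$. Since $g_k\ge\eta/4$ wherever $\partial_kf(X)\neq0$, the first bound follows.

For the second bound, Lemma~\ref{circ}(iii) gives
\[
\cE_{\rho'}(f)=\E\big[\nabla f(X')\cdot\big(b(X')-b(g')+e(g')\big)\big]\ .
\]
We can take $\omega(\eta)=\sum_k\E|b_k(g'+\eta\mathbf1)-b_k(g')|$. This tends to zero by dominated convergence, because both drifts are bounded by $C_n\sum_j1/g_j'$.

\emph{Step 2: the potential.} Put $c(v)=\sum_k\max(v_k,0)$. Every $f\in\mathcal F$ satisfies
\begin{equation}\label{lip}
f(\xi)-f(\xi')\le c(\xi-\xi')\qquad\text{for all }\xi,\xi'\in\R^n\ .
\end{equation}
We construct $\varphi\in\mathcal F$ and a coupling of $X$ and $X'$ for which
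\begin{equation}\label{contact}
\varphi(X)-\varphi(X')=c(X-X')\qquad\text{almost surely.}
\end{equation}

Choose $T$ such that $X'\in[\eta,T]^n$, and let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. The laws of $X\wedge T$ and $X'$ have compact support. Kantorovich--Rubinstein duality \cite{Villani} gives a coupling of them and a function $\varphi_1$ on $\R^n$, $1$-Lipschitz for $\|\cdot\|_1$, such that $\varphi_1(X\wedge T)-\varphi_1(X')=\|X\wedge T-X'\|_1$ almost surely. Extend this to a coupling of $X$ and $X'$, and set
\[
\varphi_0(\xi)=\tfrac12\Big(\varphi_1(\xi)+\sum_k\xi_k\Big)\ ,\qquad
\varphi(\xi)=\varphi_0\big((\xi\vee\eta)\wedge T\big)+c(\xi-T\mathbf1)\ .
\]
Then $\varphi_0$ is nondecreasing in each coordinate, and $\varphi\in\mathcal F$. Moreover,
\[
\varphi(X)-\varphi(X')\ge c(X\wedge T-X')+c(X-T\mathbf1)=c(X-X')\ .
\]
Together with Eq.~\eqref{lip}, this proves Eq.~\eqref{contact}.

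\emph{Step 3: the drift terms.} By Eqs.~\eqref{lip} and \eqref{contact}, almost surely,
\begin{equation}\label{shift}
\varphi(X+\xi)-\varphi(X)\le\varphi(X'+\xi)-\varphi(X')\qquad\text{for all }\xi\in\R^n\ .
\end{equation}
Both vectors have densities, so $\varphi$ is almost surely differentiable at both. Equation~\eqref{shift} then forces $\nabla\varphi(X)=\nabla\varphi(X')=:s\in[0,1]^n$.

The function $\varphi(\cdot)-c(\cdot-X')$ is maximal at $X$. Hence $s_k=1$ when $X_k>X'_k$, and $s_k=0$ when $X_k<X_k'$. Lemma~\ref{mono} gives
\begin{equation}\label{drift}
\int\nabla\varphi\cdot b\,\rho-\int\nabla\varphi\cdot b\,\rho'\le-\sum_{k<l}\E\,\Theta_{kl}(X,X')\ .
\end{equation}

\emph{Step 4: the diffusion terms.} Let $P_t$ be convolution with the centered Gaussian of covariance $2tQ$. Averaging Eq.~\eqref{shift} over such a $\xi$ and over the coupling gives $\int(P_t\varphi-\varphi)\rho\le\int(P_t\varphi-\varphi)\rho'$. As $t\to0$,
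\[
\frac1t\int(P_t\varphi-\varphi)\rho=-\frac1t\int_0^t dt'\int\nabla\varphi\cdot Q\,P_{t'}\nabla\rho\ \longrightarrow\ -\int\nabla\varphi\cdot Q\nabla\rho\ ,
\]
because $\nabla\rho\in L^1$ and $\nabla\varphi$ is bounded. The same holds for $\rho'$. Hence
\[
-\int\nabla\varphi\cdot Q\nabla\rho\le-\int\nabla\varphi\cdot Q\nabla\rho'\ .
\]
Combining this with Eqs.~\eqref{drift} and \eqref{two}, we obtain
\[
\sum_{k<l}\E\,\Theta_{kl}(X,X')\le\cE_{\rho'}(\varphi)-\cE_\rho(\varphi)\le\Lambda_n+\omega(\eta)+32n(n+1)\epsilon/\eta^2\ .
\]
Take $\epsilon=\eta^3$ and let $\eta\to0$. The couplings are tight, and any weak limit couples $g$ and $g'$. Each $\Theta_{kl}$ is continuous and nonnegative, so the bound passes to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{char}}

Fix $\ell>0$. Apply Lemma~\ref{couple} to the first $n=N-1$ gaps under $\nu$, with $N$ in the subsequence that defines $\mu_\beta$. Extend both vectors by ones, and move the origin to a uniformly chosen position in $\{1,\dots,n\}$. A subsequential limit is a shift-invariant coupling $\pi_\ell$ of $\nu$ and $\mu_\beta^\ell$. For each $j\ge1$,
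\[
\int\Theta_{0j}\,d\pi_\ell\le\lim_{n\to\infty}\Lambda_n/n=0\ .
\]
By shift invariance, all the $\Theta_{kl}$ vanish $\pi_\ell$-almost surely. So almost surely either $g\ge g'$ in every coordinate or $g\le g'$ in every coordinate.

Decompose $\pi_\ell$ into ergodic components. Their first marginals form the ergodic decomposition of $\nu$. Their second marginals almost all equal $\mu_\beta^\ell$, which is ergodic by Lemma~\ref{circ}. The two ordering events are shift invariant, so one of them has probability one in almost every component.

It follows that almost every ergodic component $\nu'$ of $\nu$ is stochastically comparable with $\mu_\beta^\ell$ for every rational $\ell>0$. Let $\ell_*\in(0,\infty]$ be the mean gap of $\nu'$. Comparing means shows that $\nu'$ dominates $\mu_\beta^\ell$ for $\ell<\ell_*$, and is dominated by it for $\ell>\ell_*$. We must have $\ell_*<\infty$, since otherwise $g_0=\infty$ almost surely under $\nu'$.

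Now let $\ell\to\ell_*$ from both sides. We find that $\nu'$ and $\mu_\beta^{\ell_*}$ agree on all increasing test functions. These functions determine the measure, so $\nu'=\mu_\beta^{\ell_*}$.

It remains to check that $\mu_\beta$ does not depend on the subsequence. Let $f$ be an admissible function of $n$ gaps, and let $N>n+1$. The drift $b_k$ decreases when levels are added. Lemma~\ref{circ}(iii) and an integration by parts therefore give $\E\,\cL_nf\ge0$ in the $N$-point circular ensemble. Since $\cL_nf$ is continuous and bounded above, every limit law satisfies Eq.~\eqref{sub}. For $\ell=1$, each limit law is ergodic with mean gap $1$, so it equals $\mu_\beta$ by what we have just proved. \qed

\end{document}
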